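# Sharp list-size exponents for stable ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ranking procedure can be made stable by letting it return a list of rankings, so that any two score vectors within Euclidean distance $\varepsilon$ receive lists that overlap. The inflated full ranking of Liang, Soloff, Barber and Willett does this while respecting every score gap of at least $\varepsilon/\sqrt2$, which is the smallest possible margin. However, it can return all $L!$ rankings of the $L$ items. We show that the optimal worst-case list size for these two guarantees is $L^{5/2+o(1)}$. We also determine the exponent for every larger fixed margin $\eta$: it equals $2$ for $\varepsilon/\sqrt2<\eta<\varepsilon$, $3/2$ for $\eta=\varepsilon$, and $1$ for $\eta>\varepsilon$. For large margins and uniformly random scores, the optimal expected size is $1+L\varepsilon^2/\eta^2$, up to a logarithmic factor. The lower bounds come from analytically continuing the probability that two lists are disjoint, viewed as a function of the noise level.

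## 1 Introduction

Sorting is discontinuous: when two items are nearly tied, removing one data point can reverse their order. Liang et al. (2025) address this by returning a set of rankings. Their stability guarantee needs no assumptions on the data, and does not depend on the number of items.

The size of the returned set does depend on the number of items. In this paper we determine how far this dependence can be reduced, and how much of it is unavoidable.

### 1.1 Problem setting

A learning algorithm $\mathcal A$ maps a dataset to scores $w\in\mathbb R^L$. A *rule* $\mathcal R$ then maps $w$ to a subset of the set $\mathcal S_L$ of permutations of $[L]$. Rules are deterministic and Borel measurable. We write $\operatorname{ranking}(w)$ for the permutation that sorts $w$ in decreasing order, with ties broken by index.

Suppose that deleting one data point moves the scores by less than $\varepsilon$, for all but a fraction $\delta$ of the points. Liang et al. (2025) prove two facts about their *inflated full ranking*.

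- It is stable: the lists before and after the deletion intersect, for all but a fraction $\delta$ of the points (their Theorem 8).
- It is optimal in a pairwise sense. Consider any permutation-invariant rule that has the same guarantee and always contains $\operatorname{ranking}(w)$. If all rankings returned by that rule put $a$ before $b$, then so do all rankings returned by theirs (their Proposition 9).

The second fact gives no control of the length of the list. Near $w=0$ the inflated full ranking returns all $L!$ permutations, and at $w=0$ permutation invariance forces this. We therefore drop invariance, and ask how short the list can be if both guarantees are kept.

### 1.2 Our contributions

We show that $L^{5/2+o(1)}$ rankings are necessary and sufficient, and we find the optimal exponent at every other fixed level of accuracy (Theorem 3). In particular, no constant-factor loss of accuracy permits lists much shorter than $L$. We then show that long lists are needed on typical inputs too, and determine the tradeoff between accuracy and expected size up to a logarithm (Theorem 4). All proofs are in the appendix.

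## 2 The size of a stable list of rankings

### 2.1 Compatibility and margin

We begin by isolating the two guarantees. The first definition follows Soloff et al. (2024) and Liang et al. (2025).

**Definition 1 (Compatibility).** A rule is *$\varepsilon$-compatible* if $\mathcal R(w)\cap\mathcal R(v)\ne\varnothing$ whenever $\|w-v\|<\varepsilon$.

Compatibility immediately implies the stability guarantee above. It is also necessary for that guarantee to hold for every stable $\mathcal A$, since $\mathcal A$ may output $w$ at one sample size and $v$ at the next smaller one.

**Definition 2 (Margin).** A ranking is *$\eta$-accurate* for $w$ if it puts $a$ before $b$ whenever $w_a-w_b\ge\eta$. A rule has *margin $\eta$* if, for all $w$, every ranking in $\mathcal R(w)$ is $\eta$-accurate for $w$.

No $\varepsilon$-compatible rule has margin $\eta<\varepsilon/\sqrt2$, as the vectors $\eta e_1$ and $\eta e_2$ show. The proof of Proposition 9 in Liang et al. (2025) shows that their rule has margin $\varepsilon/\sqrt2$. It also shows that the competing rules can be unanimous only about pairs separated by at least $\varepsilon/\sqrt2$. Keeping their optimality property therefore means exactly having margin $\varepsilon/\sqrt2$.

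### 2.2 The worst-case size

Define
$$M_L(\varepsilon,\eta)=\min_{\mathcal R}\ \max_{w\in\mathbb R^L}|\mathcal R(w)|,$$
where the minimum is over $\varepsilon$-compatible rules with margin $\eta$.

**Theorem 3.** *Fix the ratio $\eta/\varepsilon\ge1/\sqrt2$. There are constants $c,C>0$, depending only on this ratio, such that the following bounds hold for all sufficiently large $L$.*

| Margin | Lower bound on $M_L(\varepsilon,\eta)$ | Upper bound on $M_L(\varepsilon,\eta)$ |
|---|---|---|
| $\eta=\varepsilon/\sqrt2$ | $L^{5/2}e^{-C\sqrt{\log L}}$ | $CL^{5/2}\log^4L$ |
| $\varepsilon/\sqrt2<\eta<\varepsilon$ | $cL^2/\log^2L$ | $CL^2$ |
| $\eta=\varepsilon$ | $L^{3/2}e^{-C\sqrt{\log L}}$ | $CL^{3/2}\log^4L$ |
| $\eta>\varepsilon$ | $cL/\log L$ | $CL\log L$ |

*The upper bounds are attained by rules that always contain $\operatorname{ranking}(w)$.*

In other words, $L!$ can be reduced to about $L^{5/2}$ with no loss in stability or margin, and no further.

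**Interpreting the exponents.** Informally, take $\eta=1$. When $\varepsilon>1$, a perturbation can lift any member of a tied group to the top of that group, which costs a factor $L$. When $\varepsilon=1$ or $\varepsilon=\sqrt2$, there is just enough room to move one further item by $1-\tau$, and to perturb the others by about $\sqrt\tau$ in norm.

A rule has two ways to respond. It can treat each candidate for this further item separately, at cost $L\cdot\tau L$. It can instead serve many candidates with each ranking, which requires tracking their scores to precision $\tau$ and costs $L/\tau$. The worst case is $\tau=L^{-1/2}$, where both costs equal $L^{3/2}$.

**The key idea for the lower bounds.** Let $G(t)$ be the probability that a random score vector and a copy perturbed by Gaussian noise of variance $t$ receive disjoint lists. If lists have size at most $m$, inclusion–exclusion extends $G$ to an analytic function on $\{\operatorname{Re}t>0\}$, bounded by $2^m$. Compatibility gives $G\le e^{-L/2}$ for $t\le\varepsilon^2/(4L)$. Accuracy gives $G\ge1/8$ at a time of order $\eta^2\log(2m)/L$. An analytic function can rise this quickly only if its bound $2^m$ is large.

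### 2.3 The typical size

The next result shows that long lists are not confined to exact ties. It also allows $\eta/\varepsilon$ to grow with $L$.

**Theorem 4.** *There are universal constants $c,C>0$ such that the following hold for all $L\ge2$.*

*(a) Let $\mathcal R$ be $\varepsilon$-compatible with margin $\eta$, and let $W$ be uniform on $[-2\eta,2\eta]^L$. If $\mathbb P\{|\mathcal R(W)|\le m\}\ge1/2$ for an integer $m$, then*
$$m\log(2m)\ge cL\varepsilon^2/\eta^2.$$

*(b) If $\eta\ge2\varepsilon$, then for any distribution of $W$ there is an $\varepsilon$-compatible rule with margin $\eta$ and*
$$\mathbb E|\mathcal R(W)|\le C(1+L\varepsilon^2/\eta^2).$$

Thus the expected size can be kept bounded for every distribution precisely when the margin is at least of order $\varepsilon\sqrt L$.

## 3 Discussion

### 3.1 Related work

The closest work is that of Soloff et al. (2024) and Liang et al. (2025), whose framework we use. Their optimality results concern singleton outputs and unanimous comparisons, rather than the length of the list.

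A related literature bounds the number of cells of a partition that can meet a small ball. It includes sparse partitions (Filtser, 2020), secluded partitions (Vander Woude et al., 2023), and their use in list replicability (Chen et al., 2026). For example, if all cells have volume at most one, then some Euclidean unit ball meets $e^{\Omega(\sqrt L)}$ of them (Vander Woude et al., 2023, Theorem 1.5). Compatibility only requires each *pair* of nearby inputs to share an output, and Theorem 3 shows that the answer is then polynomial.

This pairwise requirement also appears in locality-sensitive hashing without false negatives (Pagh, 2015; Ahle, 2017), where repetition and a union bound are standard tools. O'Donnell et al. (2009) prove lower bounds for hashing from the log-convexity of a collision probability in the noise level. Our function $G$ is a signed combination of such probabilities, so we use complex analysis in place of convexity.

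Our constructions use the randomized rounding of Kindler et al. (2008), which builds on ideas of Raz. Lemma 8 is a version of their result. Lemma 9 adapts the PAC-Bayes margin argument (McAllester, 1999; Langford and Shawe-Taylor, 2002).

### 3.2 Summary and future directions

We have determined the exponent of the optimal list size at every fixed margin. Subpolynomial gaps remain in all four cases.

Our rules are obtained by the probabilistic method, and we do not give efficient algorithms for them. Their lists need not be subsets of the inflated full ranking, and may be unanimous about a nearly tied pair. Our lower bounds concern deterministic guarantees. If two runs share a random seed and may disagree with probability $O(\varepsilon/\eta)$, the rounding of Kindler et al. already yields a single ranking.

## Appendix A: Proofs of theoretical results

By scaling we take $\eta=1$, so that $\varepsilon\le\sqrt2$. "Accurate" means $1$-accurate. Throughout, $g$ is a standard Gaussian vector, independent of everything else.

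### A.1 Proof of Theorem 3: lower bounds

We parametrize scores by a flat torus $\mathbb X=\prod_{k=1}^d\mathbb R/(8h_k\mathbb Z)$, with uniform probability measure $\mu$. The coordinate $x_k$ determines the score
$$w_k(x)=\operatorname{dist}(x_k,8h_k\mathbb Z)-2h_k.$$
This score is $1$-Lipschitz in $x_k$, and is uniform on $[-2h_k,2h_k]$ under $\mu$.

Let $X\sim\mu$, $X_t=X+\sqrt t\,g$, and $P_tf(x)=\mathbb Ef(x+\sqrt t\,g)$. Norms of functions are taken in $L^2(\mu)$. Since $\mathbb Ee^{\|g\|^2/4}=2^{d/2}$, Markov's inequality gives
$$\mathbb P\{\operatorname{dist}(X,X_t)\ge\rho\}\le e^{-\rho^2/(8t)}\qquad\text{for }t\le\rho^2/(4d).\tag{1}$$

We need three lemmas, which are proved in Sections A.4–A.6. In them, all sets and maps are Borel, and $A,B$ map $\mathbb X$ to subsets of $\mathcal S_L$.

**Lemma 5.** *Suppose that on $U\subseteq\mathbb X$, each coordinate $k\in S$ is confined to a fixed subset of its circle of relative measure at most $3/4$. Then for $t\le\min_kh_k^2$,*
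$$\|P_t\mathbf 1_U\|^2\le\exp\Big(-\sum_{k\in S}\frac{t}{16h_k^2}\Big)\mu(U).$$

**Lemma 6.** *Suppose that $|A|\le a$ on $\Omega$ and $|B|\le b$ on $\Omega'$. Define*
$$G(t)=\mathbb P\{X\in\Omega,\ X_t\in\Omega',\ A(X)\cap B(X_t)=\varnothing\}.$$
*If $G\le e^{-D}$ on $(0,s]$ for some $D\ge0$, then for every $T\ge s$,*
$$G\le\min\{2^{(a+b)/2},(2b+2)^{a/2}\}\,e^{-sD/(2T)}\qquad\text{on }(0,T].$$

Write $U_\pi=\{y:\pi\in B(y)\}$. We say that $\pi$ has *rate* $\lambda$ if $\|P_t\mathbf 1_U\|^2\le2e^{-\lambda t}\mu(U)$ for all $U\subseteq U_\pi$ and all $t\le\min_kh_k^2$. The factor $2$ ensures that this holds whenever $U_\pi$ is covered by two sets as in Lemma 5, each with $\sum_{k\in S}1/(16h_k^2)\ge\lambda$.

**Lemma 7.** *Suppose that $|A|,|B|\le m$, that $\mu(\Omega)\ge1/8$, and that*
$$A(x)\cap B(y)\ne\varnothing\quad\text{whenever }x\in\Omega\text{ and }\operatorname{dist}(x,y)<\rho.$$
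*Let $J\ge2$ and $\Lambda=8J\log(4m)$. Let $0<t_1<\dots<t_J\le\min_kh_k^2$, with $t_1\le\rho^2/(8d)$. Suppose that each $\pi$ has a rate $\lambda_\pi\ge\Lambda/t_J$, and define*
$$a_r=\max_{x\in\Omega}\big|\{\pi\in A(x):\lambda_\pi t_r<\Lambda\}\big|.$$
*Then $(a_r+1)\Lambda t_{r+1}\ge32^{-J}\rho^2$ for some $1\le r<J$.*

Now fix an $\varepsilon$-compatible rule with margin $1$, and let $M=\max_w|\mathcal R(w)|$. The case $\varepsilon<1$ follows from Theorem 4(a). In the other cases we may assume $M\le L^3$, and we apply Lemma 7 with $m=L^3$.

Take disjoint blocks $I_1,I_2,I_3\subseteq[L]$ of size $n=\lfloor L/3\rfloor$. Items in $I_1$ always receive torus coordinates with $h_k=1$. Items without a torus coordinate, including all of $I_2$, have score $w_k(x)=0$.

If $\pi$ is accurate, then either its first $\lfloor n/2\rfloor$ items from $I_1$ all have scores above $-1$, or its last $\lfloor n/2\rfloor$ items from $I_1$ all have scores below $1$. By Lemma 5,
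$$\text{the block }I_1\text{ contributes at least }n/48\text{ to the rate of every }\pi.\tag{2}$$

For $i\in I_2$, let $A_i(x)$ consist of the rankings in $\mathcal R(w(x))$ that place $i$ first within $I_2$. These $n$ sets partition $\mathcal R(w(x))$.

**The case $1<\varepsilon<\sqrt2$.** Use torus coordinates for $I_1$ only. Choose $i$ with $\mathbb E|A_i(X)|\le M/n$, and set
$$A=A_i,\qquad B(y)=\mathcal R(w(y)+e_i),\qquad\Omega=\{|A_i|\le2M/n\},\qquad\rho^2=\varepsilon^2-1.$$
Then $\mu(\Omega)\ge1/2$. Every ranking in $B(y)$ places $i$ first within $I_2$, so compatibility gives the intersection hypothesis of Lemma 7.

By (2), we may take $J=2$, $t_1=\rho^2/(8n)$ and $t_2=48\Lambda/n$. The lemma gives
$$(2M/n+1)\cdot48\Lambda^2/n\ge\rho^2/1024,$$
and hence $M\ge cL^2/\log^2L$.

**The case $\varepsilon=\sqrt2$.** Let $J=\lceil\sqrt{\log L}\rceil$ and $\tau=\sqrt{48\Lambda/n}$. Give the items of $I_3$ torus coordinates with $h_k=\tau$, so that $d=2n$. For $j\in I_3$, let $p_j(\pi)$ be the position of $j$ within $I_3$ under $\pi$. Define
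$$S_{ij}(x)=\sum_{\pi\in A_i(x)}\frac1{p_j(\pi)},\qquad S_*=\frac{8M(1+\log n)}{n^2}.$$
Since $\sum_{i,j}S_{ij}(x)\le M(1+\log n)$, we can fix $i,j$ with $\mathbb ES_{ij}(X)\le S_*/8$. The set
$$\Omega=\{x:w_j(x)\ge\tau,\ S_{ij}(x)\le S_*\}$$
then has measure at least $1/4-1/8=1/8$.

Let $v(y)$ be $w(y)$ with the scores of $i$ and $j$ replaced by $1$. Take $A=A_i$, $B(y)=\mathcal R(v(y))$ and $\rho^2=\tau$. If $x\in\Omega$ and $\operatorname{dist}(x,y)<\rho$, then
$$\|w(x)-v(y)\|^2<1+(1-\tau)^2+\tau\le2.$$
As before, it follows that $A(x)\cap B(y)\ne\varnothing$.

If $\pi\in B(y)$, each of the $p_j(\pi)-1$ items of $I_3$ ahead of $j$ must have a positive score. Together with (2), this gives the rate
$$\lambda_\pi=\frac{p_j(\pi)-1}{16\tau^2}+\frac n{48}\ \ge\ \frac{\max\{p_j(\pi)/16,\ \Lambda\}}{\tau^2}.$$

Choose a geometric sequence of times from $t_1=\tau/(16n)$ to $t_J=\tau^2$. Its ratio is $Q=(16n\tau)^{1/(J-1)}=e^{O(\sqrt{\log L})}$. A ranking counted by $a_r$ has $p_j(\pi)<16\Lambda\tau^2/t_r$, so $a_r\le16\Lambda\tau^2S_*/t_r$. Lemma 7 now yields
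$$32^{-J}\tau\le16\Lambda^2\tau^2QS_*+\Lambda\tau^2.$$
Since $32^J\Lambda\tau\to0$, we obtain $S_*\ge\tau^{-1}e^{-O(\sqrt{\log L})}$. Therefore $M\ge L^{5/2}e^{-O(\sqrt{\log L})}$.

**The case $\varepsilon=1$.** Repeat the last argument without $i$, using $A(x)=\mathcal R(w(x))$ and $S_*=8M(1+\log n)/n$. The squared distance is now less than $(1-\tau)^2+\tau\le1$. The same bound on $S_*$ gives $M\ge L^{3/2}e^{-O(\sqrt{\log L})}$. ∎

### A.2 Proof of Theorem 3: upper bounds

We need two more lemmas, proved in Sections A.7 and A.8.

**Lemma 8.** *For $0<r\le1/2$ there is a random Borel map $H_r:\mathbb R^d\to\mathbb R^d$ that has countable range, commutes with translations by $4\mathbb Z^d$, and satisfies $\|H_r(x)-x\|_\infty<r$. Moreover:*

*(i) $\mathbb P\{H_r(x)\ne H_r(y)\}\le4\|x-y\|/r$.*

*(ii) If $\|x-y\|\le2$ and $\|x-y\|_\infty\le2r-\gamma$ with $\gamma>0$, then $\mathbb P\{H_r(x)=H_r(y)\}\ge p$, for a constant $p>0$ depending only on $r$ and $\gamma$.*

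Given a map $h$ with countable range and a noise level $\sigma$, let $\bar h(x)$ be the value, if any, that $h(x+\sigma g)$ takes with probability greater than $1/2$. We say that $h$ *joins* $(w,v)$ if $\bar h(w)$ and $\bar h(v)$ exist and are equal.

**Lemma 9.** *Let $h$ be a random map on $\mathbb R^d$ with countable range, and let $\mathcal E$ be an event of probability $\theta>0$. Let $\mathcal P$ be a set of pairs contained in a ball of radius $\rho$ in $\mathbb R^{2d}$. Suppose that, for some $p>0$, every $(w,v)\in\mathcal P$ and $x\in\{w,v\}$ satisfy*
$$\mathbb P\{h(w)=h(v)\mid\mathcal E\}\ge p,\qquad\mathbb P\{h(x+\sigma g)\ne h(x)\mid\mathcal E\}\le p/12.\tag{3}$$
*Then, for independent copies $h_1,h_2,\dots$, there is a random $N$ such that each pair in $\mathcal P$ is joined by one of $h_1,\dots,h_N$, and for all integers $T\ge0$,*
$$\mathbb P\{N>T\}\le\exp(\rho^2/\sigma^2-p^2\theta T/36).$$

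**Schemes.** A *scheme* consists of:

- a set $I$ of at most two *pinned* items, with a residue $\zeta_k$ modulo $4$ for each $k\in I$;
- a noise level $\sigma$;
- the law of a random map $h$ on the unpinned coordinates, which commutes with translating any coordinate by $4$.

We ignore pinned coordinates when applying $h$ or Lemma 9. If $\bar h(x)$ exists, form a vector $z$ whose unpinned part is $\bar h(x)$, and in which $z_k$ is the point of $\zeta_k+4\mathbb Z$ nearest to $x_k$ for $k\in I$. We say that $h$ *proposes* $\operatorname{ranking}(z)$ at $x$.

Call $|z_l-x_l|$ the *displacement* of item $l$. Two items whose displacements sum to less than $1$ cannot violate accuracy.

Below we attach at least one scheme to each pair with $\|w-v\|<\varepsilon$. The recipe is symmetric in $w,v$ and invariant under translation by $4\mathbb Z^L$. We will verify the following property.

> **(P)** If a copy of an attached scheme's map joins $(w,v)$, then it proposes the same ranking at $w$ and at $v$, and this ranking is accurate for both.

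We always specify $\zeta_k$ by choosing $z_k$ within distance $1$ of both $w_k$ and $v_k$. The two proposals then coincide, so only accuracy needs checking.

**Assembling the rule.** For each scheme $s$, draw an independent sequence of copies of its map. Partition $\mathbb R^L$ into cubes of side $L^{-2}$. There are $(4L^2)^L$ cubes modulo $4\mathbb Z^L$.

Call $s$ *active* on a cube $\Gamma$ if it is attached to some pair with $w\in\Gamma$. Lemma 9 will supply a number $N(s,\Gamma)$ of copies that suffice to join all such pairs, with
$$\mathbb P\{N(s,\Gamma)>T\}\le e^{K_s-c\theta T}$$
for some *cost* $K_s\ge1$.

For $w\in\Gamma$, collect the proposals at $w$ of the first $N(s,\Gamma)$ copies of each active scheme. Let $\mathcal R(w)$ consist of the accurate ones, together with $\operatorname{ranking}(w)$. This rule is Borel and has margin $1$. It is compatible by (P), because the first copy that joins $(w,v)$ is used at both $w$ and $v$.

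Consider a family of schemes with a common $\theta$. For fixed $\Gamma$, the variables $c\theta N(s,\Gamma)$ are independent, and each is stochastically dominated by $K_s+1$ plus a standard exponential variable. A Chernoff bound and a union bound over cubes show that, with probability at least $1-e^{-L}$,
$$\sum_{s\text{ active}}N(s,\Gamma)\le\frac C\theta\Big(L\log L+\sum_{s\text{ active}}K_s\Big)\qquad\text{for all }\Gamma.\tag{4}$$
We use $O(\log L)$ families, so we can fix an outcome where (4) holds for all of them.

**Classifying pairs.** Write $\Delta=v-w$ and $u=(w+v)/2$.

- If $\varepsilon\le1$, let $q=0$, let $j$ maximize $|\Delta_j|$, and set $\tau=1-|\Delta_j|$.
- If $\varepsilon>1$, let $q=1$, let $i$ and $j$ index the largest and second largest $|\Delta_l|$, and set $\tau=2-|\Delta_i|-|\Delta_j|$.

When $q=0$, all references to $i$ below are omitted. Put $\kappa=1-|\Delta_j|$. Then $\kappa\ge\tau/2>0$, and expanding the squares gives
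$$(1-|\Delta_i|)^2+\kappa^2+\sum_{l\ne i,j}\Delta_l^2<2\tau.\tag{5}$$

Fix a sufficiently small constant $\tau_0>0$. If $\varepsilon\notin\{1,\sqrt2\}$, then $\tau$ is bounded away from zero, and we choose $\tau_0$ so that only Case 1 occurs.

In Cases 1 and 2 we take $h=H_r$, $\theta=1$ and $\sigma=c_0/\sqrt L$, with $c_0$ a sufficiently small constant. The second condition in (3) then follows from Lemma 8(i). Since $\mathbb P\{\|g\|\le2\sqrt L\}\ge3/4$, a majority value $\bar h(x)$ equals $h(x')$ for some $x'$ with $\|x'-x\|\le2c_0$. Unpinned displacements are therefore below $r+2c_0$.

**Case 1: $\tau\ge\tau_0$.** Pin $i$, choosing $z_i$ within $\tau_0/10$ of $u_i$ from a fixed periodic grid. Choose $r\in(\tau_0/10)\mathbb Z$ with
$$|\Delta_j|/2+\tau_0/10\le r\le|\Delta_j|/2+\tau_0/5.$$
Take $2c_0\le\tau_0/20$. Unpinned displacements are then below $|\Delta_j|/2+\tau_0/4\le1/2$, and the displacement of $i$ is at most $|\Delta_i|/2+\tau_0/10$. Any two displacements sum to less than $1$, which proves (P).

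Lemma 8(ii) gives the first condition in (3), with $p$ constant. There are $O(L^q)$ schemes, each with $\rho=O(1)$ and hence cost $O(L)$. By (4), they contribute $O(L^{q+1}+L\log L)$ rankings. This proves the two upper bounds for $\varepsilon\notin\{1,\sqrt2\}$.

**Case 2: $\tau<L^{-1/2}$.** Pin both $i$ and $j$, and take $r=1/20$. Choose $z_i,z_j\in\frac1{100}\mathbb Z$ within $1/20$ of $u_i,u_j$, and in the same strict order if $u_i\ne u_j$.

By (5), pinned displacements are at most $0.56$. Unpinned displacements are at most $0.1$, so only the pair $i,j$ needs checking. If $x_i-x_j\ge1$ for some $x\in\{w,v\}$, then
$$u_i-u_j\ge1-(|\Delta_i|+|\Delta_j|)/2>0,$$
so $z_i>z_j$. The reverse order is symmetric. This proves (P).

By (5) and Lemma 8(i), we may take $p=1/2$ and $\rho^2=O(L^{-1/2})$. There are $O(L^{q+1})$ schemes, each of cost $O(\sqrt L)$. They contribute $O(L^{q+3/2})$ rankings.

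**Case 3: $L^{-1/2}\le\tau<\tau_0$.** Here we pin only $i$. The saving comes from the fact that the scheme will not record $j$.

*The scheme.* Let $\bar\tau$ be the power of two with $\bar\tau/2<\tau\le\bar\tau$. Let $\theta=c_1\bar\tau$, for a small constant $c_1$. Let $[a,b]$ be the interval with endpoints $w_j,v_j$, so that $b-a=1-\kappa$.

If $q=0$, set $s_-=s_+=\kappa$. If $q=1$, reduce $u_i-u_j$ modulo $4$ to a number $e\in(-2,2]$, and set
$$(s_-,s_+)=(\tau/2,\kappa)\ \text{ if }e\le0,\qquad(s_-,s_+)=(\kappa,\tau/2)\ \text{ if }e>0.$$
Let $\omega_\pm$ be the powers of two in $(s_\pm/40,s_\pm/20]$, and let $\omega=\min\omega_\pm$. Note that $\omega>\tau/80$. Choose
$$\alpha\in\omega_-\mathbb Z\cap(a-2\omega_-,a-\omega_-],\qquad\beta\in\omega_+\mathbb Z\cap[b+\omega_+,b+2\omega_+).$$
Their midpoint $\nu=(\alpha+\beta)/2$ satisfies $|\nu-u_j|\le\kappa/20$.

Let $\chi:\mathbb R\to\mathbb R$ be the continuous function with $\chi(x+4)=\chi(x)+4$ that equals $\nu$ on $[\alpha,\beta]$, is the identity outside $[\alpha-\omega_-,\beta+\omega_+]+4\mathbb Z$, and is linear on the two ramps in between. Its slopes on the ramps are at most $1/\omega_-$ and $1/\omega_+$.

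Mark each unpinned item independently with probability $\theta$. Let $\Phi$ apply $\chi$ to the marked coordinates and leave the others unchanged. To obtain $h(x)$, compute $H_{1/20}(\Phi(x))$, and then replace each coordinate lying within $1/20$ of a point of $\nu+4\mathbb Z$ by that point.

Let $n_-(x)$ count the unpinned coordinates of $x$ within $2\omega_-$ of $\alpha+4\mathbb Z$. Define $n_+(x)$ in the same way from $\beta$ and $\omega_+$. Put
$$V=L+\theta\sum_\pm\frac{n_\pm(w)+n_\pm(v)}{\omega_\pm^2}.$$
Finally, let $\sigma$ be the power of two with $c_2/4<\sigma^2V\log L\le c_2$, for a small constant $c_2$. Since $L\le V\le O(L^{3/2})$, there are $O(\log L)$ possible values of $\sigma$.

*Verifying (3).* Let $\mathcal E$ be the event that $j$ is marked. On this event, $\Phi(w)_j=\Phi(v)_j=\nu$. Hence, by (5),
$$\mathbb E\big[\|\Phi(w)-\Phi(v)\|^2\mid\mathcal E\big]\le2\tau(1+\theta/\omega^2)=O(\tau_0+c_1).$$
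Lemma 8(i) gives the first condition in (3), with $p=1/2$.

Next, $V\ge L\ge\tau^{-2}$ implies $\omega^2/\sigma^2\ge(\log L)/(6400c_2)$. For small $c_2$, therefore,
$$\mathbb P\{\|\sigma g\|_\infty>\omega\}\le1/48.\tag{6}$$
Let $x\in\{w,v\}$. When $\|\sigma g\|_\infty\le\omega$, coordinate $j$ stays in $[\alpha,\beta]$, and only the coordinates counted by $n_\pm(x)$ can reach a ramp. Thus
$$\mathbb E\big[\|\Phi(x+\sigma g)-\Phi(x)\|^2\,\mathbf 1\{\|\sigma g\|_\infty\le\omega\}\mid\mathcal E\big]\le\sigma^2V\le c_2.$$
Together with (6) and Lemma 8(i), this gives the second condition.

*Verifying (P).* Let $x\in\{w,v\}$. By (6), $\bar h(x)=h(x')$ for some $x'$ with $\|x'-x\|_\infty\le\omega$. Call an unpinned item $l$ *moved* if its displacement exceeds $1/8$. Put $Y=[a-s_-/5,\ b+s_+/5]$. We claim that each moved item satisfies, for some integer $k$,
$$x_l\in Y+4k,\qquad z_l\text{ lies between }x_l\text{ and }\nu+4k\text{ (inclusive)}.\tag{7}$$

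Indeed, $|z_l-\Phi(x')_l|\le1/10$ and $\omega<1/40$, so a moved item has $\Phi(x')_l\ne x'_l$. This forces $x'_l\in[\alpha-\omega_-,\beta+\omega_+]+4k$ for some $k$, which gives the first assertion. Now $\chi(x'_l)$ lies between $x'_l$ and $\nu+4k$, and by symmetry we may suppose $x'_l\le\chi(x'_l)\le\nu+4k$. Then $z_l\ge x_l-1/8$, so $z_l>x_l$ because $l$ is moved. The final replacement step in $h$ ensures $z_l\le\nu+4k$. This proves (7).

Every point of $Y$ is within $(1-\kappa)/2+\kappa/5+\kappa/20<1/2$ of $\nu$. All unpinned displacements are therefore below $1/2$, and only pairs involving $i$ remain.

We treat $e\le0$, since the case $e>0$ is its mirror image. Translate $a,b,u_j,\nu,Y$ by a common multiple of $4$, so that $u_j-2\le u_i\le u_j$. Choose
$$z_i\in\nu+\tfrac1{40}\mathbb Z\qquad\text{with}\qquad z_i<\nu,\quad|z_i-u_i|\le1/20.$$
The displacement of $i$ is at most $0.56$, so a violation must involve a moved item $l$. There are two possibilities.

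- Suppose $x_i-x_l\ge1$ and $z_l\ge z_i$. Then $l$ moved upward, so $\nu+4k\ge z_i>\nu-4$, and $k\ge0$. By (7), $x_l>a-\tau/2$. This contradicts $x_i-1\le u_j+|\Delta_i|/2-1=a-\tau/2$.
- Suppose $x_l-x_i\ge1$ and $z_l\le z_i$. Then $l$ moved downward, so $\nu+4k\le z_i<\nu$, and $k\le-1$. By (7), $x_l<u_j-3<x_i$, again a contradiction.

*Counting.* Fix a cube $\Gamma$ and an active scheme $s$. Split its pairs with $w\in\Gamma$ into $2L$ classes, according to $j$ and the sign of $\Delta_j$. By (5), each class lies in a ball of radius $O(\sqrt{\bar\tau})$. Applying Lemma 9 to each class and taking the largest $N$ gives
$$K_s=O(\bar\tau/\sigma^2)+\log(2L)=O(\bar\tau V\log L),$$
where $V$ is computed from any one of these pairs.

Let $n^\circ_\pm$ be defined like $n_\pm$, but at the center of $\Gamma$ and with radius $4\omega_\pm$. By (5),
$$n_\pm(w)+n_\pm(v)\le2n^\circ_\pm+1+2\tau/\omega_\pm^2.$$
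Since $\tau^{-2}\le L$, it follows that
$$V=O\Big(L+\bar\tau\sum_\pm n^\circ_\pm/\omega_\pm^2\Big).\tag{8}$$

Fix $\bar\tau$. There are $O(L^q\log^3L)$ choices for $i$, $\omega_-$, $\omega_+$, $\sigma$ and the residue of $z_i-\nu$. Fix these as well. It remains to sum over $(\alpha,\beta)$, modulo common translation by $4$.

Write $\omega^*=\max\omega_\pm$. We have $|\beta-\alpha-1|=O(\kappa)=O(\omega^*)$. So each $\alpha$ occurs with $O(\omega^*/\omega_+)$ values of $\beta$, and each $\beta$ with $O(\omega^*/\omega_-)$ values of $\alpha$. In particular, there are $O(1/\omega)=O(1/\bar\tau)$ pairs.

Each item is counted by $n^\circ_-$ for at most nine values of $\alpha$. Hence
$$\sum_{(\alpha,\beta)}\frac{\bar\tau n^\circ_-}{\omega_-^2}=O\Big(\frac{\bar\tau L\omega^*}{\omega_+\omega_-^2}\Big)=O\Big(\frac{\bar\tau L}{\omega^2}\Big)=O(L/\bar\tau),$$
and likewise for $n^\circ_+$. By (8), the costs sum to $O(L\log L)$ over $(\alpha,\beta)$.

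By (4), the family with this $\bar\tau$ contributes $O(L^{q+1}\log^4L/\bar\tau)$ rankings. Summing over powers of two $\bar\tau\ge L^{-1/2}$ gives $O(L^{q+3/2}\log^4L)$, which completes the proof. ∎

### A.3 Proof of Theorem 4

**(a)** Use the torus of Section A.1 with $d=L$ and all $h_k=1$, so that $w(X)$ has the law of $W$. Set $A=B=\mathcal R\circ w$ and $\Omega=\Omega'=\{|A|\le m\}$. Define $G$ as in Lemma 6. By the argument for (2), every ranking has rate $\lambda=L/48$.

Let $T=2\log(16m)/\lambda$. If $T>2$, then $\log(16m)>L/48$, and the claim follows since $\varepsilon^2\le2$. Otherwise, a union bound over rankings gives
$$G(T)\ge\|P_{T/2}\mathbf 1_\Omega\|^2-\sum_\pi\|P_{T/2}\mathbf 1_{\Omega\cap U_\pi}\|^2\ge\frac14-2me^{-\lambda T/2}=\frac18.$$

On the other hand, compatibility and (1) give $G\le e^{-L/2}$ on $(0,s]$, where $s=\varepsilon^2/(4L)\le T$. Lemma 6 then yields $1/8\le2^me^{-\varepsilon^2/(16T)}$. Equivalently,
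$$(m+3)\log2\ge\frac{L\varepsilon^2}{1536\log(16m)}.$$
Since $m\ge1$, this proves the claim.

**(b)** Here $\varepsilon\le1/2$. Use a single scheme with no pinned items, $h=H_{2/5}$, and $\sigma=c_0/\sqrt L$ for a small universal constant $c_0$. As in Section A.2, all displacements are below $1/2$. Lemma 8 gives (3), with $\theta=1$ and a universal $p$.

Assemble the rule as before, now using cubes of diameter at most $\varepsilon$. Lemma 9 applies to each cube with $\rho\le3\varepsilon$, so $\mathbb EN(\Gamma)=O(1+L\varepsilon^2)$. Almost surely $N(\Gamma)$ is finite for all of the countably many cubes, and the rule is then compatible. Averaging over $W$ shows that some such outcome satisfies the stated bound. ∎

### A.4 Proof of Lemma 5

Consider one circle, of length $8h$, and a function $f$ whose support has relative measure at most $3/4$. By Cauchy–Schwarz, $(\mathbb Ef)^2\le\frac34\|f\|^2$.

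The operator $P_t$ multiplies the squared modulus of each nonconstant Fourier coefficient by at most $e^{-\pi^2t/(16h^2)}\le e^{-y}$, where $y=t/(2h^2)\le1/2$. Thus
$$\|P_tf\|^2\le\big(\tfrac34+\tfrac14e^{-y}\big)\|f\|^2\le e^{-y/8}\|f\|^2.$$
Apply this one coordinate at a time. Smoothing in one coordinate preserves the support conditions in the others, and smoothing in the coordinates outside $S$ does not increase the norm. ∎

### A.5 Proof of Lemma 6

For $K\subseteq\mathcal S_L$, let $f_K(x)=\mathbf 1\{x\in\Omega,\ K\subseteq A(x)\}$ and $f'_K(y)=\mathbf 1\{y\in\Omega',\ K\subseteq B(y)\}$. By inclusion–exclusion,
$$G(t)=\sum_{|K|\le a}(-1)^{|K|}\langle f_K,P_tf'_K\rangle.$$
In the Fourier basis, $P_t$ is diagonal with entries $e^{-\lambda t}$, $\lambda\ge0$. It therefore extends to an analytic family of contractions on $\{\operatorname{Re}t>0\}$. On this half-plane, Cauchy–Schwarz gives
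$$|G(t)|^2\le\sum_{|K|\le a}\|f_K\|^2\sum_{|K|\le a}\|f'_K\|^2\le2^a\min\{2^b,(b+1)^a\}=:N^2.$$

We use the two-constants theorem (Ransford, 1995, Section 4.3). It states that if an analytic function on a simply connected domain has modulus at most $N$, and limiting modulus at most $e^{-D}$ along a boundary arc, then its modulus at $t$ is at most $N^{1-\omega}e^{-\omega D}$. Here $\omega$ is the harmonic measure of the arc seen from $t$.

The map $t\mapsto\sqrt{t^2-s^2}$ takes the right half-plane, slit along $(0,s]$, conformally onto the right half-plane. It sends the two sides of the slit to the segment from $-\mathrm is$ to $\mathrm is$. For real $t\in(s,T]$, the slit thus has harmonic measure
$$\omega=\frac2\pi\arcsin\frac st\ge\frac s{2T}.$$
Since $N\ge1$, this proves the bound on $(s,T]$. On $(0,s]$ it follows from the hypothesis. ∎

### A.6 Proof of Lemma 7

We discard rankings in stages, starting with those of highest rate, and apply Lemma 6 after each stage.

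Set $t_0=0$ and $\beta=1/(4m)$. For $0\le r\le J$, define
$$\Pi_r=\{\pi:\lambda_\pi t_r<\Lambda\},\qquad U^r_\pi=\{P_{t_r}\mathbf 1_{U_\pi}\ge\beta^r\},\qquad B_r(y)=\{\pi:y\in U^r_\pi\}.$$
Then $\Pi_0=\mathcal S_L$, $\Pi_J=\varnothing$, and $B_0=B$. Also $|B_r|\le m\beta^{-r}$, because $\sum_\pi P_{t_r}\mathbf 1_{U_\pi}\le m$.

Define exceptional sets by $E_0=\varnothing$ and
$$E_r=\{P_{t_r-t_{r-1}}\mathbf 1_{E_{r-1}}\ge1/4\}\ \cup\bigcup_{\pi\notin\Pi_r}U^r_\pi.$$
Markov's inequality, the definition of rate, and $\sum_\pi\mu(U_\pi)\le m$ give
$$\mu(E_r)\le4\mu(E_{r-1})+2m\beta^{-2J}e^{-\Lambda}.$$
Since $e^{-\Lambda}=(4m)^{-8J}$, it follows that $\mu(E_J)\le1/16$.

Now let
$$G_r(t)=\mathbb P\{X\in\Omega,\ X_t\notin E_r,\ A(X)\cap\Pi_r\cap B_r(X_t)=\varnothing\}.$$
On this event $B_r(X_t)\subseteq\Pi_r$, so in fact $A(X)\cap B_r(X_t)=\varnothing$.

For $r\ge1$, condition on a pair $(X,X_t)$ in this event, and add further independent noise of variance $t_r-t_{r-1}$ to $X_t$. The new point lies in $E_{r-1}$ with probability less than $1/4$. For each $\pi\in A(X)$, it lies in $U^{r-1}_\pi$ with probability at most
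$$\beta^{-(r-1)}P_{t_r}\mathbf 1_{U_\pi}(X_t)<\beta.$$
With probability at least $1/2$ it avoids all these sets. Therefore
$$G_r(t)\le2G_{r-1}(t+t_r-t_{r-1}).\tag{9}$$

Suppose that the conclusion of the lemma fails, and set $D_r=32^{-r}\rho^2/t_r$. Then $D_{r+1}>(a_r+1)\Lambda$ for $1\le r<J$, and $D_1>D_2>\Lambda$. We show by induction that
$$G_r\le e^{-D_r}\qquad\text{on }(0,t_r].$$

For $r=1$, the intersection hypothesis, (1) and (9) give $G_1\le2e^{-\rho^2/(16t_1)}=2e^{-2D_1}\le e^{-D_1}$ on $(0,t_1]$.

Assume the bound for $r$. Apply Lemma 6 to $A\cap\Pi_r$ and $B_r$, with $\Omega'=\mathbb X\setminus E_r$, $s=t_r$ and $T=2t_{r+1}$. Its prefactor is at most $(4m)^{(r+1)a_r/2}\le e^{a_r\Lambda}$, and $sD_r/(2T)=8D_{r+1}$. By (9),
$$G_{r+1}\le2e^{a_r\Lambda-8D_{r+1}}\le e^{-D_{r+1}}\qquad\text{on }(0,t_{r+1}].$$

This completes the induction, and gives $G_J(t_J)\le e^{-\Lambda}<1/16$. But $\Pi_J=\varnothing$, so $G_J(t_J)\ge\mu(\Omega)-\mu(E_J)\ge1/16$, a contradiction. ∎

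### A.7 Proof of Lemma 8

We follow Kindler et al. (2008). Let $f_1(z)=r^{-1}\cos^2(\pi z/(2r))\,\mathbf 1\{|z|<r\}$ and $f(z)=\prod_kf_1(z_k)$. Draw $(Z_n,V_n)$ independently and uniformly from $(\mathbb R/4\mathbb Z)^d\times[0,r^{-d}]$. For the first $n$ such that $Z_n$ has a lift $z\in\mathbb R^d$ with $V_n<f(z-x)$, set $H_r(x)=z$.

The sequence is almost surely dense, so $H_r$ is defined for all $x$ simultaneously. The range, translation and displacement properties are immediate.

We may assume $\|x-y\|\le2$, since otherwise (i) is trivial. Let $D$ be the total variation distance between $f(\cdot-x)$ and $f(\cdot-y)$. By considering the first sample accepted by either point,
$$\mathbb P\{H_r(x)=H_r(y)\}\ge\frac{1-D}{1+D}.$$
By Cauchy–Schwarz,
$$D^2\le1-\prod_ka(x_k-y_k)^2,\qquad\text{where }a(s)=\int\sqrt{f_1(z)f_1(z-s)}\,dz.$$
Moreover,
$$1-a(s)\le\frac{s^2}2\int\big((\sqrt{f_1})'\big)^2=\frac{\pi^2s^2}{8r^2}.$$
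Hence $2D\le\pi\|x-y\|/r$, which proves (i).

The function $a$ is continuous and positive on $|s|\le2r-\gamma$. Together with the last display, this gives $a(s)\ge e^{-Cs^2}$ there, for some $C=C(r,\gamma)$. Then $D^2\le1-e^{-8C}$, which proves (ii). ∎

### A.8 Proof of Lemma 9

For $\xi=(x,x',y,y')$, define
$$\phi_h(\xi)=\mathbf 1\{h(x)=h(y)\}-\mathbf 1\{h(x)\ne h(x')\}-\mathbf 1\{h(y)\ne h(y')\}\in[-2,1],$$
and let $\phi(\xi)=\mathbb E[\phi_h(\xi)\mid\mathcal E]$. For $(w,v)\in\mathcal P$, let $Q=\mathcal N((w,w,v,v),\sigma^2I)$. By (3),
$$\mathbb E_Q\phi\ge p-6\cdot p/12=p/2.$$

We claim that $\mathbb E_Q\phi_h\le0$ whenever $h$ does not join $(w,v)$. Let $\alpha,\beta$ be the probability vectors of $h(w+\sigma g)$ and $h(v+\sigma g)$. Then
$$\mathbb E_Q\phi_h=\langle\alpha,\beta\rangle+\|\alpha\|^2+\|\beta\|^2-2.$$
If $\max\alpha\le1/2$, the first two terms are each at most $1/2$, and the claim follows. The case $\max\beta\le1/2$ is symmetric. Otherwise the two majority values differ, so $\langle\alpha,\beta\rangle\le(1-\max\alpha)+(1-\max\beta)$. The claim then follows from $\|\alpha\|^2\le\max\alpha$ and $\|\beta\|^2\le\max\beta$.

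Let $Q_0$ be defined like $Q$, at the center of the ball. Then $\mathrm{KL}(Q\,\|\,Q_0)\le\rho^2/\sigma^2$. Let $\mathcal E_t$ be the copy of $\mathcal E$ that accompanies $h_t$, and put
$$Z_T=\mathbb E_{\xi\sim Q_0}\exp\Big(\frac{2p}9\sum_{t\le T}\mathbf 1_{\mathcal E_t}\big(\phi(\xi)-\phi_{h_t}(\xi)-p/2\big)\Big).$$
Hoeffding's lemma, applied conditionally on each $\mathcal E_t$, gives
$$\mathbb EZ_T\le(1-\theta+\theta e^{-p^2/18})^T\le e^{-p^2\theta T/36}.$$

Suppose that some pair in $\mathcal P$ is joined by none of $h_1,\dots,h_T$. The exponent in $Z_T$ then has nonnegative mean under the corresponding $Q$. The change-of-measure inequality $\log\mathbb E_{Q_0}e^F\ge\mathbb E_QF-\mathrm{KL}(Q\,\|\,Q_0)$ gives $Z_T\ge e^{-\rho^2/\sigma^2}$.

We may therefore take $N$ to be the first $T$ with $Z_T<e^{-\rho^2/\sigma^2}$. Markov's inequality gives the stated tail bound. ∎
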